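# Linear Sketching over $\mathbb F_2$ for Short Random Streams: A Sharp Threshold at $\frac14 n\ln\ln n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $z\in\mathbb F_2^n$ be obtained from $0^n$ by $m$ independent, uniformly random coordinate flips. Kannan, Mossel, Sanyal and Yaroslavtsev showed that linear sketches are essentially the best streaming algorithms for computing a function $f(z)$ once $m$ is a large enough multiple of $n\log n$. We determine how far this length can be reduced.

Let $m=\lfloor\lambda n\ln\ln n\rfloor$ for a constant $\lambda>0$. If $\lambda>1/4$, then for every fixed $\delta>0$, any one-pass algorithm with $S\ge 1$ bits of memory and error $\epsilon$ can be replaced by a non-uniform $\mathbb F_2$-sketch of dimension $O(S)$ and error $\epsilon+\delta$. Errors are measured at the end of the random stream. If $\lambda<1/4$, there are functions for which sketches with error $1/3$ need $\exp(\Omega((\ln n)^{1-4\lambda}))$ times more space than algorithms with an arbitrarily small constant error. Thus sketches become optimal long before $z$ is close to uniform.

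For $m=tn$ with $t$ a sufficiently large constant, and fixed errors $0<\epsilon<\epsilon+\delta\le1/3$, we show that the worst-case dimension is $S^{1+\Theta(e^{-4t})}$ as $S\to\infty$.

## 1 Introduction

A linear sketch over $\mathbb F_2$ stores a few parities of its input. It is easy to maintain when bits of the input are flipped, and sketches of different parts of a stream can be added. Kannan, Mossel, Sanyal and Yaroslavtsev [KMSY18] asked when these advantages come at no cost in space. They proved that this is the case for long enough random streams, up to constant factors in space and error.

**Definition 1.1 (Random streams).** A random stream of length $m$ consists of independent uniform indices $i_1,\dots,i_m\in[n]$. Its final vector is $z=e_{i_1}+\dots+e_{i_m}\in\mathbb F_2^n$. We denote the distribution of $z$ by $\nu_m$ and always write $t=m/n$. For $f:\mathbb F_2^n\to\{\pm1\}$:

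- $\mathcal S^m_\epsilon(f)$ is the least number of bits of memory with which a one-pass algorithm outputs $f(z)$ at the end of the stream with error probability at most $\epsilon$. The algorithm may be non-uniform and has free access to the time and to random bits.
- $\mathcal D^{lin,\nu_m}_\epsilon(f)$ is the least number of fixed parities of $z\sim\nu_m$ from which $f(z)$ can be recovered with error probability at most $\epsilon$.

Clearly $\mathcal S^m_\epsilon(f)\le \mathcal D^{lin,\nu_m}_\epsilon(f)\le n$. The converse in [KMSY18] cuts the stream into two parts and applies a communication lower bound for uniform inputs. Each part must therefore be long enough to mix. Apart from the constraint on the parity of its weight, the walk on the hypercube mixes after $(\frac14+o(1))n\ln n$ steps [DGM90]. Substantially earlier, $\nu_m$ and the uniform distribution are nearly disjoint. The behavior of $f$ under one of them then says nothing about its behavior under the other.

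### Previous work and our results

**Lower bound for streaming algorithms.** Our main result is that mixing is not needed.

**Theorem 1.2.** For all $\delta,\xi\in(0,1)$ there is a constant $C$ such that the following holds for all $n,m,\epsilon$ and $f:\mathbb F_2^n\to\{\pm1\}$. Let $S\ge\max(3,\mathcal S_\epsilon^m(f))$ be an integer.

1. If $t\ge C$, then $\mathcal D^{lin,\nu_m}_{\epsilon+\delta}(f)\le C\,S^{1+Ce^{-4t}}\ln S$.
2. If $t\ge(\frac14+\xi)\ln\ln S+C$, then $\mathcal D^{lin,\nu_m}_{\epsilon+\delta}(f)\le C\,S$.

The loss in error is additive, so the theorem also applies to algorithms whose advantage over guessing is a small constant.

**Address function.** Both the rate $e^{-4t}$ and the constant $\frac14$ are optimal.

**Theorem 1.3.** For every $\epsilon\in(0,1/3)$ there are $c,C>0$ with the following property. If $1\le t\le\frac14\ln\ln n-C$, then there are an address function $f$ and an integer $S\in[n^c,n]$ such that
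$$\mathcal S^m_\epsilon(f)\le S\qquad\text{and}\qquad \mathcal D^{lin,\nu_m}_{1/3}(f)\ge S\cdot n^{c\,e^{-4t}}.$$

**The threshold.** Since $\mathcal S^m_\epsilon(f)\le n$, the two theorems give the following.

**Corollary 1.4.** Fix $\lambda>0$ and $0<\epsilon<\epsilon'\le1/3$, and let $m=\lfloor\lambda n\ln\ln n\rfloor$. As $n\to\infty$,
$$\max_f\frac{\mathcal D^{lin,\nu_m}_{\epsilon'}(f)}{1+\mathcal S^m_\epsilon(f)}=\begin{cases}O(1)&\text{if }\lambda>1/4,\\ O(\log n)&\text{if }\lambda=1/4,\\ \exp\big(\Theta((\ln n)^{1-4\lambda})\big)&\text{if }\lambda<1/4.\end{cases}$$

**Techniques.** We cut the stream after $O(n)$ updates. After a random restriction, Chang's lemma gives a small space of parities that accounts for the algorithm's advantage. This space is not yet a sketch. It depends on the restriction and on the early updates, which together form a *hint* about $z$.

Each coordinate of the hint has correlation $O(e^{-2t})$ with the corresponding bit of $z$. This lets us couple one $z$ with $\Omega(e^{4t})$ *mutually independent* hints. A useful parity must lie in many of the resulting independent subspaces, and we show that such parities are confined to one small subspace.

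With $\Theta(\log S)$ hints, this argument loses a factor of $\log S$ in dimension. To avoid the loss, we first move all but a $1/\log S$ fraction of the dimension into a part that does not depend on the hint.

**Other previous work.** For adversarial streams over the integers, Li, Nguyen and Woodruff [LNW14] reduced streaming algorithms to sketches using extremely long streams. Over $\mathbb F_2$, Hosseini, Lovett and Yaroslavtsev [HLY19] showed that adversarial streams of length $O(n^2)$ suffice. Kallaugher and Price [KP20] separated the models when the stream length or the intermediate values are restricted. Cung, Girish and Telatar [CGT26] studied when truncation is the best binary linear sketch for a distributional problem. To our knowledge, no constant-factor equivalence for general functions was known for $o(n\log n)$ random updates.

We use several known ideas.

- Lemma 3.4 contains the entropic proof [IMR14] of Chang's lemma [Cha02], which is also the main tool of [HLY19].
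- The first part of Lemma 3.7 iterates a standard sampling estimate for matroids (see [Kar98]). The condition behind its second part is a form of the subspace design property [GX13].
- Section 4 uses the energy increment method of [FK99].
- Assembling parities found on different restrictions is close in spirit to direct sum testing [DDGKS17].

**Organization.** Section 2 fixes notation. Section 3 treats one-way protocols with biased inputs. Section 4 proves Theorem 1.2, and Section 5 proves Theorem 1.3. Appendix A compares $\nu_m$ with a product distribution.

## 2 Preliminaries

Let $\mu_\beta$ be the product distribution on bit strings with *bias* $\mathbb E(-1)^{z_i}=\beta$. A *$p$-random set* contains each element of $[n]$ independently with probability $p$.

For $B\subseteq[n]$, let $\mathbb F^B$ be the subspace of vectors supported in $B$, and let $z_B$ be the projection of $z$ onto it. For a subspace $A\le\mathbb F_2^n$, we write $z|_A=(\alpha\cdot z)_{\alpha\in A}$. This tuple is determined by $\dim A$ parities.

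### 2.1 Communication complexity

In a *$c$-bit protocol*, Alice holds $x$ and sends a message $M\in\{0,1\}^c$, possibly using private randomness. Bob holds $y$ and outputs $g(M,y)\in[-1,1]$. The *correlation* of the protocol with $f$ is $\mathbb E[f(x+y)g(M,y)]$. If $x\sim\mu_a$ and $y\sim\mu_b$ are independent, then $x+y\sim\mu_{ab}$.

### 2.2 Fourier analysis

Fix $f:\mathbb F_2^n\to[-1,1]$. The *energy* of a random variable $X$, jointly distributed with $z$, is
$$\operatorname{En}(X)=\mathbb E\big[\mathbb E[f(z)\mid X]^2\big]\in[0,1].$$
If $X'$ determines $X$, then $\operatorname{En}(X')\ge\operatorname{En}(X)$.

Let $\chi_\alpha(u)=(-1)^{\alpha\cdot u}$. For $R\subseteq[n]$, expand the restriction of $f$ as
$$f(u+z_{R^c})=\sum_{\alpha\in\mathbb F^R}\hat f_{R,z}(\alpha)\chi_\alpha(u),\qquad u\in\mathbb F^R.$$
Put $w_{R,z}(A)=\sum_{\alpha\in A\cap\mathbb F^R}\hat f_{R,z}(\alpha)^2$, which is at most $1$. Under the uniform distribution, conditioning on a subspace of parities keeps exactly the Fourier coefficients in that subspace. Parseval's identity then gives the following.

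**Fact 2.1.** Suppose that $X$ determines a set $R$ and a subspace $A\supseteq\mathbb F^{R^c}$, and that $z_R$ is uniform given $(X,z_{R^c})$. Then $\operatorname{En}(X,z|_A)=\mathbb E\,w_{R,z}(A)$.

## 3 $\mathbb F_2$-sketching over biased distributions

Throughout this section, $x\sim\mu_a$ and $y\sim\mu_b$ are independent, $\beta=ab$, and $z\sim\mu_\beta$.

**Theorem 3.1.** For all $\gamma,\xi\in(0,1)$ there is a constant $C$ such that the following holds for $0<a,b\le1/C$ and $c\ge3$. Suppose that a $c$-bit protocol has correlation at least $\gamma$ with $f:\mathbb F_2^n\to[-1,1]$. Then there is a subspace $W$ with $\operatorname{En}(z|_W)\ge\gamma^2/8$ such that:

1. $\dim W\le C\,c^{1+Cb^2}\ln c$.
2. If $b^2(\ln c)^{1+2\xi}\le1/C$, then $\dim W\le Cc$.

The proof passes through sketches that receive two kinds of help: a hint, and a random set of revealed coordinates.

**Definition 3.2 (Hint).** Let $\Omega$ be a finite alphabet containing the symbol $*$. A *hint of density $\eta\in(0,1/2]$ and strength $\Psi>0$* is a random string $\omega\in\Omega^n$ such that the pairs $(\omega_i,z_i)$ are i.i.d. and
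$$\Pr[\omega_i\ne*]=\eta,\qquad \mathbb E[(-1)^{z_i}\mid\omega_i=*]=0,\qquad \big|\mathbb E[(-1)^{z_i}\mid\omega_i]\big|\le\Psi.$$
We write $Q(\omega)=\{i:\omega_i\ne*\}$. Note that $\beta\le\eta\Psi$.

For $\beta\le\kappa\le1/2$, the *set hint* of density $\kappa$ is a $\kappa$-random set $K$ such that $z$ has bias $\beta/\kappa$ on $K$ and is uniform elsewhere. We regard it as a hint with $Q=K$ and strength $\beta/\kappa$.

**Definition 3.3 (Scheme).** A *$(p,D,d)$-scheme* for a hint $\omega$ is a random triple $\Sigma=(B,W,V)$, independent of $(\omega,z)$, in which:

- $B$ is a $p'$-random set for some $p'\le p$;
- $W$ is a subspace of dimension at most $D$;
- $V$ maps each value of $\omega$ to a subspace of dimension at most $d$.

The three components may depend on each other. The energy of the scheme is
$$\operatorname{En}\big(\Sigma,\ \omega,\ z|_{\mathbb F^{B\cup Q(\omega)}+W+V(\omega)}\big).$$
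A *hint-free $(p,D)$-scheme* is a pair $\Sigma=(B,W)$ as above, independent of $z$. Its energy is $\operatorname{En}(\Sigma,z|_{\mathbb F^B+W})$.

By independence, the energy of a scheme is the average of the energies obtained by fixing $\Sigma$.

### 3.1 From protocols to schemes

**Lemma 3.4.** Let $\eta\le1/2$, $a,b\le\eta/4$ and $0<\tau\le\gamma^2/4$. If a $c$-bit protocol has correlation at least $\gamma$ with $f$, then some hint of density $\eta$ and strength $4b/\eta$ has a $(0,0,2c/\tau)$-scheme of energy at least $\gamma^2/4$.

*Proof.* Generate each pair $(x_i,y_i)$ as follows. With probability $1-\eta$, choose it uniformly and set $\omega_i=*$. Otherwise choose $((-1)^{x_i},(-1)^{y_i})=(\sigma,\sigma')$ with probability
$$\frac14\Big(1+\frac{\sigma a+\sigma'b+\sigma\sigma'ab}{\eta}\Big),$$
and set $\omega_i=\sigma$. These probabilities are nonnegative, and $(x,y)$ has the required distribution. Given $\omega_i=\sigma$, the bias of $z_i=x_i+y_i$ is $(\sigma b+ab)/(\eta+\sigma a)$. Its absolute value is at most $4b/\eta$.

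Fix $\omega$, and write $Q=Q(\omega)$ and $P=Q^c$. Then $x_Q$ is fixed and $x_P$ is uniform. For $\alpha\in\mathbb F^P$ let
$$\varphi_M(\alpha)=\mathbb E[\chi_\alpha(x)\mid M,\omega],\qquad \Lambda(\alpha)=\mathbb E[\varphi_M(\alpha)^2\mid\omega].$$
Define $V(\omega)=\operatorname{span}\{\alpha:\Lambda(\alpha)\ge\tau\}$.

By Pinsker's inequality, the mutual information between $\chi_\alpha(x)$ and $M$ is at least $\Lambda(\alpha)/2$ nats for $\alpha\neq0$. Linearly independent parities of $x_P$ are independent, so their mutual informations with $M$ sum to at most $c\ln2$. Hence $\dim V(\omega)\le2c/\tau$.

Now also fix $y_Q$. Let $\hat g_M$ be the Fourier transform of $y_P\mapsto g(M,y)$. Since $y_P$ is uniform and independent of $(x_P,M)$, the conditional correlation equals
$$\sum_{\alpha}\hat f_{P,z}(\alpha)\,u(\alpha),\qquad\text{where } u(\alpha)=\mathbb E_M[\varphi_M(\alpha)\hat g_M(\alpha)].$$
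We have $u(\alpha)^2\le\Lambda(\alpha)\,\mathbb E_M\hat g_M(\alpha)^2$. Therefore $\sum_\alpha u(\alpha)^2\le1$ and $\sum_{\alpha\notin V(\omega)}u(\alpha)^2\le\tau$. Applying Cauchy–Schwarz and averaging gives
$$\gamma\le\sqrt{\mathbb E\,w_{P,z}(V(\omega))}+\sqrt\tau.$$
Fact 2.1 completes the proof. ∎

### 3.2 Independent hints

In the next two subsections, $\omega$ is a hint of density $\eta$ and strength $\Psi$. We use parameters $\tau,\theta\in(0,1)$, $d\ge0$ and an integer $\ell\ge2$ that satisfy
$$\Psi^2\le\frac{\tau}{100\,\ell},\qquad\Big(\frac2\tau\Big)^{\ell}d\,\theta^{\ell-1}\le\tau.\tag{1}$$

The following coupling is the source of the quadratic dependence on the strength.

**Lemma 3.5.** Let $o$ be a random symbol and $\sigma$ a random sign with $\mathbb E\sigma=\beta\in[0,1/2]$ and $|\mathbb E[\sigma\mid o]-\beta|\le2\Psi$. If $k$ is odd and $32k\Psi^2\le1$, then there is a joint distribution of $(o^1,\dots,o^k,\sigma)$ in which $o^1,\dots,o^k$ are independent and every $(o^l,\sigma)$ is distributed as $(o,\sigma)$.

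*Proof.* Let $\psi(o)=\mathbb E[\sigma\mid o]-\beta$. Draw $o^1,\dots,o^k$ independently, and from each $o^l$ draw a sign $s_l$ with mean $\psi(o^l)/(2\Psi)$. Since $\mathbb E\psi=0$, these signs are independent and uniform.

Let $I_k=\mathbb E[s_1\operatorname{Maj}(s)]=2^{1-k}\binom{k-1}{(k-1)/2}\ge1/\sqrt{2k}$. Draw $\sigma$ with mean
$$\beta+\frac{2\Psi}{I_k}\operatorname{Maj}(s),$$
which lies in $[-1,1]$. We have $\mathbb E[\operatorname{Maj}(s)\mid o^l]=I_k\psi(o^l)/(2\Psi)$. Thus $\mathbb E[\sigma\mid o^l]=\beta+\psi(o^l)$. ∎

We use the coupling to show that it suffices to capture intersections of independent subspaces.

**Lemma 3.6.** Assume (1). Fix a subspace $U$ and a map $V$ from values of $\omega$ to subspaces. For every $G\subseteq[n]$ there is a distribution $\mathcal V_G$ on the values of $V$ such that the following holds.

Let $K$ be any set hint, let $G$ be a $2\eta$-random set independent of $(K,z)$, and let $\rho$ be further independent randomness. Put $A_0=U+\mathbb F^{G\cup K}$, and let $A\supseteq A_0$ be a subspace determined by $(G,G\cup K,\rho)$. Suppose that fresh independent samples $V_1,\dots,V_\ell\sim\mathcal V_G$ satisfy
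$$\Pr\Big[\bigcap_{l=1}^\ell(A_0+V_l)\not\subseteq A\Big]\le d\,\theta^{\ell-1}.\tag{2}$$
Then
$$\operatorname{En}(G,\rho,K,z|_A)\ \ge\ \operatorname{En}\big(\omega,z|_{U+\mathbb F^{Q(\omega)}+V(\omega)}\big)-2\tau.$$

*Proof.* Let $k$ be the least odd integer with $k\ge2\ell/\tau$. Then $k\le3\ell/\tau$, so $32k\Psi^2\le1$.

Define a distribution $\pi$ on pairs consisting of a symbol and a bit. With probability $1/2$, draw $(\omega_i,z_i)$ conditioned on $\omega_i\ne*$. The bit then has bias $\beta/\eta$. With probability $1/2$, output $*$ and a bit of bias $-(1-2\eta)\beta/\eta$. Under $\pi$ the bit has overall bias $\beta$, and its bias given any symbol has absolute value at most $\Psi$. Hence Lemma 3.5 applies to $\pi$.

Draw $G$, and generate $(\omega^1,\dots,\omega^k,z)$ independently across coordinates:

- For $i\in G$, use the coupling of Lemma 3.5 for $\pi$.
- For $i\notin G$, set every $\omega^l_i$ to $*$ and draw $z_i$ with bias $\beta$.

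Then $z\sim\mu_\beta$ is independent of $G$. Draw $K$ from its conditional distribution given $z$, and let $R=(G\cup K)^c$. The following properties can be checked one coordinate at a time.

**(a)** Each $(\omega^l,z)$ is distributed as $(\omega,z)$. Indeed, $\omega^l_i\ne*$ has probability $\eta$ and the correct conditional distribution. Moreover,
$$\mathbb E[(-1)^{z_i}\mathbf 1_{\omega_i^l=*}]=(1-2\eta)\beta-\eta\cdot(1-2\eta)\beta/\eta=0.$$

**(b)** $R$ is disjoint from every $Q(\omega^l)$. The vector $z_R$ is uniform given $G$, $K$, $\omega^1,\dots,\omega^k$ and $z_{R^c}$.

**(c)** For each $l$, the set $R$ is independent of $z$ given $\omega^l$. If $\omega^l_i\ne*$, then $i\notin R$. If $\omega_i^l=*$, then $z_i$ is uniform both with and without the further condition $i\in R$.

**(d)** Given $(G,R)$, the hints $\omega^1,\dots,\omega^k$ are i.i.d., with a distribution that depends only on $G$.

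Let $V_l=V(\omega^l)$, and let $\mathcal V_G$ be its distribution given $G$. Let $E=\operatorname{En}(\omega,z|_{U+\mathbb F^{Q(\omega)}+V(\omega)})$. By (a), (b), (c) and Fact 2.1, for every $l$,
$$E=\operatorname{En}\big(\omega^l,R,z|_{U+\mathbb F^{Q(\omega^l)}+V_l}\big)\le\operatorname{En}\big(\omega^l,R,z|_{A_0+V_l}\big)=\mathbb E\,w_{R,z}(A_0+V_l).$$

Call a vector *popular* if it lies in at least $\tau k$ of the spaces $A_0+V_l$. Let $\mathcal B$ be the event that some popular vector lies outside $A$. The total Fourier weight is at most $1$, so averaging over $l$ gives
$$E\le\mathbb E\,w_{R,z}(A)+\tau+\Pr[\mathcal B].$$
The first term is $\operatorname{En}(G,\rho,K,z|_A)$ by Fact 2.1.

Choose $\ell$ distinct indices uniformly at random. A given popular vector lies in all of the corresponding spaces with probability at least $((\tau k-\ell)/k)^\ell\ge(\tau/2)^\ell$. By (d) and (2), $(\tau/2)^\ell\Pr[\mathcal B]\le d\theta^{\ell-1}$. Now (1) gives $\Pr[\mathcal B]\le\tau$. ∎

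### 3.3 Removing the hint

We give two ways to satisfy (2). The first needs no knowledge of $A_0$. The second saves a factor of about $\ell$ in dimension.

**Lemma 3.7.** Let $\mathcal V$ be a distribution on subspaces of dimension at most $d$, and let $V_1,\dots,V_\ell\sim\mathcal V$ be independent.

1. Let $Y$ be the sum of $(\ell-1)\lfloor1/\theta\rfloor$ further independent samples. For every fixed subspace $A_0$,
$$\Pr\Big[\bigcap_l(A_0+V_l)\not\subseteq A_0+Y\Big]\le d\theta^{\ell-1}.$$
2. Let $\Phi(L)=\mathbb E\dim((V_1+L)/L)$. Every subspace $L$ is contained in a subspace $A=\operatorname{cl}(L)$ with
$$\dim(A/L)\le\frac{\Phi(L)-\Phi(A)}\theta,\qquad \Pr\Big[\bigcap_l(A+V_l)\ne A\Big]\le d\theta^{\ell-1}.$$

*Proof.* **Part 1.** Pass to the quotient by $A_0$. Split the further samples into $\ell-1$ batches of size $q=\lfloor1/\theta\rfloor$, and let $Y_j$ be the sum of the first $j$ batches. Let $Z_j$ be the image of $V_1\cap\dots\cap V_j$ modulo $Y_{j-1}$.

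Condition on $V_1,\dots,V_j$ and $Y_{j-1}$. Intersect $Z_j$ with the images of the samples in batch $j$, and also with the image of $V_{j+1}$. This gives i.i.d. subspaces $X_1,\dots,X_{q+1}$ of $Z_j$.

The expected increase in dimension when $X_i$ is added to $X_1+\dots+X_{i-1}$ is non-increasing in $i$. These increases sum to at most $\dim Z_j$, so the last has expectation at most $\theta\dim Z_j$. The last increase bounds $\dim Z_{j+1}$, because $X_{q+1}$ contains the image of $V_1\cap\dots\cap V_{j+1}$ and $X_1+\dots+X_q\subseteq Y_j/Y_{j-1}$.

Thus $\mathbb E\dim Z_\ell\le d\theta^{\ell-1}$, and Markov's inequality applies.

**Part 2.** Choose $A\supseteq L$ to minimize $\Phi(A)+\theta\dim A$, breaking ties by a fixed rule. Comparison with $L$ gives the dimension bound. Comparison with any $Z\supseteq A$ gives
$$\mathbb E\dim\big((Z\cap(A+V_1))/A\big)=\Phi(A)-\Phi(Z)\le\theta\dim(Z/A).$$
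Apply this successively to $Z=\bigcap_{l\le j}(A+V_l)$, which is independent of $V_{j+1}$. The full intersection has expected dimension at most $d\theta^{\ell-1}$ modulo $A$. Markov's inequality again applies. ∎

**Lemma 3.8.** Assume (1), and suppose that $\omega$ has a $(p,D,d)$-scheme of energy $E$.

1. There is a hint-free $(p+2\eta+2\beta,\ D+\ell d/\theta)$-scheme of energy at least $E-2\tau$.
2. For every $\kappa\in[\beta,1/2]$ and integer $T\ge1$, the set hint of density $\kappa$ has a
$$\Big(p+2\eta+T\kappa,\ \ D+\frac d\theta,\ \ \frac d{\tau\theta T}\Big)\text{-scheme}$$
of energy at least $E-3\tau$.

*Proof.* In both parts, fix an outcome $(B,W,V)$ of the given scheme and apply Lemma 3.6 with $U=\mathbb F^B+W$. At the end, average over this outcome.

**Part 1.** Let $K$ be the set hint of density $\beta$, so that $z$ vanishes on $K$. Draw $Y$ as in Lemma 3.7(1) for $\mathcal V_G$, and take $A=A_0+Y$. Then $\dim Y\le\ell d/\theta$, and Lemma 3.6 bounds the loss in energy by $2\tau$.

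The pair $(G,Y)$ is independent of $(K,z)$. We may therefore generate $K$ in any way that preserves its joint distribution with $z$. Draw an independent $\frac{2\beta}{1+\beta}$-random set $G'$, and let $K=\{i\in G':z_i=0\}$. This has the required distribution.

Now both $K$ and $z|_A$ are determined by $G,Y,G'$ and $z|_{U+\mathbb F^{G\cup G'}+Y}$. Hence $(B\cup G\cup G',\,W+Y)$ is the required hint-free scheme.

**Part 2.** Take $\Phi$ and $\operatorname{cl}$ with respect to $\mathcal V_G$. Draw $\kappa$-random sets $K_1,\dots,K_T$, independently of each other and of everything else. Define
$$L_0=U+\mathbb F^G,\qquad L_j=\operatorname{cl}(L_{j-1}+\mathbb F^{K_j}),\qquad\Delta_j=\dim\big(L_j/(L_{j-1}+\mathbb F^{K_j})\big).$$
The function $\Phi$ is non-increasing and takes values in $[0,d]$. Lemma 3.7(2) gives $\Delta_j\le(\Phi(L_{j-1})-\Phi(L_j))/\theta$, and so $\sum_j\Delta_j\le d/\theta$. Fix $j$ with $\mathbb E\Delta_j\le d/(\theta T)$.

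Let $K$ be the set hint of density $\kappa$, and take $A=\operatorname{cl}(L_{j-1}+\mathbb F^K)$. This space contains $A_0$ and depends on $K$ only through $G\cup K$. It satisfies (2) by Lemma 3.7(2). Lemma 3.6 bounds the loss in energy by $2\tau$.

It remains to express $A$ as a scheme. Put $B'=B\cup G\cup K_1\cup\dots\cup K_T$. By the bound on $\sum\Delta_i$, there is a subspace $W'$, chosen without reference to $K$, such that
$$L_{j-1}\subseteq\mathbb F^{B'}+W',\qquad\dim W'\le D+d/\theta.$$
Let $V'(K)$ be a complement of $L_{j-1}+\mathbb F^K$ in $A$. Its dimension has the same distribution as $\Delta_j$. Replace $V'(K)$ by $\{0\}$ whenever its dimension exceeds $d/(\tau\theta T)$. This has probability at most $\tau$, so it costs at most $\tau$ in energy. In all other cases $A\subseteq\mathbb F^{B'\cup K}+W'+V'(K)$. Thus $(B',W',V')$ is the required scheme. ∎

### 3.4 Removing the revealed coordinates

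**Lemma 3.9.** Let $r\geq 2$ be an integer. If a hint-free $(1/r,D)$-scheme has energy $E$, then some subspace $W^*$ of dimension at most $r^2D$ satisfies $\operatorname{En}(z|_{W^*})\ge E-1/r$.

*Proof.* By adding independent coordinates to $B$, we may assume that it is exactly $1/r$-random. Assign each coordinate independently and uniformly to one of the blocks $B_1,\dots,B_r$. For each $j$, draw $W_j$ from the distribution of $W$ given $B=B_j$. Fix an outcome for which
$$\frac1r\sum_j\operatorname{En}(z|_{\mathbb F^{B_j}+W_j})\ge E.$$
Let $Y_i$ be the projection of $W_1+\dots+W_r$ onto $\mathbb F^{B_i}$, and let $W^*=\bigoplus_iY_i$.

Let $\Pi_i$ be conditional expectation given $z|_{Y_i}$ and all coordinates outside $B_i$. Since $\mu_\beta$ is a product distribution, these orthogonal projections commute. Their product is conditional expectation given $z|_{W^*}$. Omitting $\Pi_j$ gives conditional expectation given $z|_{\mathbb F^{B_j}+W^*}$, and $W^*\supseteq W_j$.

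On each common eigenspace, either all the $\Pi_i$ equal $1$, or at most one of the products $\prod_{i\ne j}\Pi_i$ is nonzero. Therefore
$$E\le\frac1r\sum_j\Big\|\prod_{i\ne j}\Pi_if\Big\|_2^2\le\Big\|\prod_i\Pi_if\Big\|_2^2+\frac1r.\qquad∎$$

### 3.5 Proof of Theorem 3.1

Set
$$J=\lceil1/\xi\rceil,\quad r=\lceil16/\gamma^2\rceil,\quad\tau=\frac{\gamma^2}{48(J+1)},\quad\eta=\frac1{4r(J+1)},\quad d_0=\frac{2c}\tau.$$
Implicit constants below depend only on $\gamma$ and $\xi$. For large $C$, Lemma 3.4 gives a $(0,0,d_0)$-scheme of energy at least $\gamma^2/4$. Its hint has density $\eta$ and strength $\Psi=4b/\eta$.

It suffices to turn this into a hint-free $(1/r,D)$-scheme, with $D$ of the claimed order, while losing at most $3\tau(J+1)=\gamma^2/16$ in energy. Lemma 3.9 then gives a subspace of dimension $O(D)$ and energy at least $\gamma^2/8$.

**Part 1.** Take
$$\ell=\min\Big\{\Big\lfloor\frac\tau{100\Psi^2}\Big\rfloor,\ 1+\lceil\log_2d_0\rceil\Big\},\qquad\theta=\frac{\tau^3}{4\,d_0^{1/(\ell-1)}}.$$
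For large $C$ we have $\ell\ge2$. Condition (1) holds because $(2/\tau)^\ell d_0\theta^{\ell-1}=(2/\tau)(\tau^2/2)^{\ell-1}\le\tau$.

Apply Lemma 3.8(1). The revealed set has density at most $2\eta+2\beta\le1/r$. Since $d_0^{1/(\ell-1)}\le\max\{2,d_0^{O(b^2)}\}$, we obtain
$$D=\ell d_0/\theta=O\big(c^{1+O(b^2)}\ln c\big).$$

**Part 2.** Take
$$\ell=1+\lceil\log_2d_0\rceil,\qquad\theta=\tau^3/8,\qquad T=\lceil\ell^\xi/(\tau\theta)\rceil,\qquad\kappa=\eta/T.$$
The second inequality in (1) holds for every $d\le d_0$, by the same calculation.

Both $\Psi$ and $\beta/\kappa$ are $O(b\ell^\xi)$, and $\ell=O(\ln c)$. For large $C$, the hypothesis $b^2(\ln c)^{1+2\xi}\le1/C$ therefore makes both of their squares at most $\tau/(100\ell)$. In particular $\beta\le\kappa$, and (1) holds for the original hint and for the set hint of density $\kappa$.

Apply Lemma 3.8(2) $J$ times. Each application adds at most $3\eta$ to $p$, adds at most $d_0/\theta$ to $D$, and divides $d$ by at least $\ell^\xi$. At the end $d\le d_0/\ell$.

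Now apply Lemma 3.8(1). It adds at most $4\eta$ to $p$ and at most $d_0/\theta$ to $D$. The resulting hint-free scheme has $p\le1/r$ and $D\le(J+1)d_0/\theta=O(c)$. The total loss in energy is at most $3\tau(J+1)$. ∎

## 4 Streaming algorithms over $\mathbb F_2$: random streams

We prove a statement that does not mention the function being computed. The average output of a small-space algorithm, given the final vector, is close to a function of a sketch. Norms in this section are taken under $\nu_m$, and $\Pi_W$ denotes conditional expectation given $z|_W$ under $\nu_m$.

**Theorem 4.1.** For all $\delta,\xi\in(0,1)$ there is a constant $C$ such that the following holds for $t\ge C$. Consider a deterministic one-pass algorithm with $S\ge3$ bits of memory and output $\mathsf{out}\in[-1,1]$. Let $h(z)=\mathbb E[\mathsf{out}\mid z]$. Then $\|h-\Pi_Wh\|_2\le\delta$ for a subspace $W$ of dimension at most $CS^{1+Ce^{-4t}}\ln S$. If $t\ge(\frac14+\xi)\ln\ln S+C$, one can take $\dim W\le CS$.

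We need the following comparison, which is proved in Appendix A. Let $\mathcal P$ be the set of vectors whose weight has the same parity as $m$.

**Lemma 4.2.** Let $t\ge2$ and $\beta=e^{-2t}$. With absolute implicit constants,
$$\nu_m(z)\le(2+O(1/t))\,\mu_\beta(z)\ \text{ for all }z,\qquad\sum_{z\in\mathcal P}|\nu_m(z)-2\mu_\beta(z)|=O(1/t).$$

*Proof of Theorem 4.1.* Let $\gamma=\delta^2/18$. Split the stream into parts of lengths $m_1=sn$ and $m_2=m-m_1$, where $s$ is a large integer depending only on $\delta$ and $\xi$. Put $a=e^{-2s}$ and $b=e^{-2(t-s)}$. If $s$ and $C$ are large enough, then $a$ and $b$ satisfy the hypothesis of Theorem 3.1. Lemma 4.2 also gives $\nu_{m_1}\le3\mu_a$ and $\nu_{m_2}\le3\mu_b$.

Consider the following $(S+1)$-bit protocol for $x\sim\mu_a$ and $y\sim\mu_b$.

- With probability $\nu_{m_1}(x)/(3\mu_a(x))$, Alice samples $m_1$ updates conditioned on having sum $x$, runs the algorithm on them, and sends its state. Otherwise she sends $\bot$.
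- On $\bot$, Bob outputs $0$. Otherwise he computes the expected output when the algorithm continues on $m_2$ updates conditioned on having sum $y$. He outputs this value multiplied by $\nu_{m_2}(y)/(3\mu_b(y))$. If $\nu_{m_2}(y)=0$, he outputs $0$.

The correlation of this protocol with any function $\phi$ is exactly $\frac19\mathbb E_{\nu_m}[\phi h]$.

Start with $W=\{0\}$. Suppose that $\|h-\Pi_Wh\|_2>\delta$. Let $\phi=(h-\Pi_Wh)/2$ on $\mathcal P$, which is the support of $\nu_m$, and let $\phi=0$ elsewhere. Then $|\phi|\le1$ and $\mathbb E_{\nu_m}[\phi h]\ge\delta^2/2$. So the protocol has correlation at least $\gamma$ with $\phi$.

Let $W'$ be the subspace given by Theorem 3.1 for $\phi$, and let $u=\mathbb E_{\mu_{ab}}[\phi\mid z|_{W'}]$. Then $|u|\le1$ and $\mathbb E_{\mu_{ab}}[\phi u]\ge\gamma^2/8$. By Lemma 4.2,
$$\mathbb E_{\nu_m}[\phi u]\ge\gamma^2/4-O(1/t)\ge\gamma^2/8.$$
Since $u$ is a function of $z|_{W'}$,
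$$\|\Pi_{W+W'}h-\Pi_Wh\|_2=2\|\Pi_{W+W'}\phi\|_2\ge\gamma^2/4.$$

Replacing $W$ by $W+W'$ thus increases $\|\Pi_Wh\|_2^2$ by at least $\gamma^4/16$. The process stops after at most $16/\gamma^4$ steps. Finally, $b^2=e^{4s}e^{-4t}$, so the two bounds in Theorem 3.1 give the two claimed bounds on $\dim W$. ∎

*Proof of Theorem 1.2.* Fix the random bits of the algorithm so that its error is at most $\epsilon$, and apply Theorem 4.1. We have $\mathbb E[fh]\ge1-2\epsilon$, and hence
$$\mathbb E|\Pi_Wf|\ge\mathbb E[\Pi_Wf\cdot\Pi_Wh]=\mathbb E[f\cdot\Pi_Wh]\ge1-2\epsilon-\delta.$$
The sketch that stores $z|_W$ and outputs the sign of $\Pi_Wf$ has error $(1-\mathbb E|\Pi_Wf|)/2\le\epsilon+\delta$. ∎

## 5 Tightness of Theorem 1.2 for the address function

A streaming algorithm can use the beginning of the stream to shorten the list of likely addresses. A sketch has to choose its parities in advance.

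*Proof of Theorem 1.3.* Let $k=\lfloor\frac13\log_2n\rfloor$. Designate $k$ address coordinates and $2^k$ target coordinates, with the targets indexed by $u\in\mathbb F_2^k$. Let $f(z)=(-1)^{z_u}$, where $u=z_{\rm addr}$ is the string of address bits. Taking $C$ large forces $n$ to be large.

Split the stream after $m_1=\lceil\epsilon n/4\rceil$ updates, and let $x$ and $y$ be the sums of the two parts. Put
$$s=m_1/n,\qquad a=e^{-2s},\qquad b=e^{-2(t-s)},\qquad\beta=e^{-2t}.$$

There are $N=k+2^k$ relevant coordinates. Le Cam's inequality [LeC60] states that $\mathrm{Bin}(j,p)$ and $\mathrm{Poisson}(jp)$ are within total variation distance $jp^2$. At a cost of $m(N/n)^2=o(1)$ in error, we may therefore assume that the numbers of relevant updates in the two parts are independent Poisson variables. Each relevant coordinate then receives an independent Poisson number of updates in each part. On these coordinates, $x\sim\mu_a$ and $y\sim\mu_b$ are independent.

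Let $H(v)=\ln2-\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)}$ be the entropy, in nats, of a bit of bias $v$. Define
$$\Gamma=k\big(H(\beta)-H(b)\big)\ \ge\ \frac{k(b^2-\beta^2)}2\ \ge\ \frac{\epsilon k\beta^2}2.$$
The upper bound on $t$ gives $k\beta^2=\Omega(e^{4C})$, so $\Gamma$ exceeds any desired constant when $C$ is large.

For $u\sim\mu_v$ on $k$ bits, $-\ln\mu_v(u)$ has mean $kH(v)$ and variance $k(1-v^2)\operatorname{artanh}^2v\le kv^2$. Since $b\le e\beta$, Chebyshev's inequality gives, for $v\in\{b,\beta\}$ and large $C$,
$$\Pr\big[\,|-\ln\mu_v(u)-kH(v)|>\Gamma/4\,\big]\le\frac{64e^2}{\epsilon^2k\beta^2}\le\frac\epsilon{10}.\tag{3}$$

**The algorithm.** Maintain the address bits throughout the stream. After $m_1$ updates, record $x_{\rm addr}$. It determines the list
$$\mathcal L=\{u:\mu_b(u+x_{\rm addr})\ge e^{-kH(b)-\Gamma/4}\},\qquad|\mathcal L|\le e^{kH(b)+\Gamma/4}.$$
During the rest of the stream, maintain $y_u$ for every $u\in\mathcal L$. If the final address $u$ lies in $\mathcal L$, output $(-1)^{y_u}$. Otherwise output $1$.

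An error requires $u\notin\mathcal L$ or $x_u=1$. By (3), the error probability is at most $\epsilon/10+s+o(1)\le\epsilon$.

The algorithm uses $|\mathcal L|+O(\log n)$ bits. Since $b\le1/e$, we have $e^{kH(b)}=n^{\Omega(1)}$. The space is therefore at most
$$S=\big\lceil2e^{kH(b)+\Gamma/4}\big\rceil,$$
and $n^{\Omega(1)}\le S\le n$.

**The lower bound.** Consider a sketch of dimension $D$ and error at most $1/3$. Let $Y\in\mathbb F_2^D$ be the contribution of the target coordinates to the sketch. Give the decoder $Y$, the number $L$ of target updates, the final address, and the number of address updates. From this information it can simulate the irrelevant updates, and hence the entire sketch.

In the Poisson model, the target bits and $(Y,L)$ are jointly independent of the address information. The entropy of $(Y,L)$ is at most $D+O(\log n)$ bits. Call $u$ *exposed* if $I(z_u;Y,L)\ge0.01$ bits. The target bits are independent, so at most $100(D+O(\log n))$ addresses are exposed.

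Since $\beta\le e^{-2}$, each target bit has entropy at least $0.986$ bits. An unexposed target thus has conditional entropy at least $0.976$, which exceeds the binary entropy of $0.4$. By Fano's inequality, the decoder errs with probability at least $0.4$ on each unexposed address. Hence the final address is exposed with probability at least $1/6-o(1)$.

By (3), the exposed addresses of probability at most $e^{-kH(\beta)+\Gamma/4}$ have total probability at least $1/10$. It follows that
$$D\ \ge\ \frac{e^{kH(\beta)-\Gamma/4}}{1000}-O(\log n)\ \ge\ \frac{S\,e^{\Gamma/2}}{6000}\ \ge\ S\,e^{\Gamma/4}.$$
Since $\Gamma=\Omega(\epsilon e^{-4t}\ln n)$, the theorem follows. ∎

## Appendix A: Proof of Lemma 4.2

Let $N_1,\dots,N_n$ be independent Poisson variables of mean $t$. Put $N=\sum_iN_i$ and $z_i=N_i\bmod2$. Then $z\sim\mu_\beta$, while $z\sim\nu_m$ conditioned on $N=m$. Thus
$$\frac{\nu_m(z)}{\mu_\beta(z)}=\frac{\Pr[N=m\mid z]}{\Pr[N=m]}.$$
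By Stirling's formula, the reciprocal of the denominator is $(1+O(1/m))\sqrt{2\pi m}$.

Given $z_i=0$ or $z_i=1$, the probability generating function of $(N_i-z_i)/2$ is, respectively,
$$\frac{\cosh(t\sqrt u)}{\cosh t}\qquad\text{or}\qquad\frac{\sinh(t\sqrt u)}{\sqrt u\,\sinh t}.$$
By the product formulas for $\cosh$ and $\sinh$, both are products of factors $(1+qu)/(1+q)$ with $q>0$. Hence, given $z$, the variable $X=(N-|z|)/2$ is a sum of countably many independent Bernoulli variables.

The two conditional variances of $N_i$ are
$$t\tanh t+\frac{t^2}{\cosh^2t}\qquad\text{and}\qquad t\coth t-\frac{t^2}{\sinh^2t}.$$
Both are at least $t-1$, so $\operatorname{Var}(X\mid z)\ge v:=(t-1)n/4$.

The characteristic function of a Bernoulli variable with mean $p$ has absolute value at most $e^{-p(1-p)(1-\cos\vartheta)}$. Fourier inversion and Laplace's estimate give
$$\Pr[N=m\mid z]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos\vartheta)}\,d\vartheta=\frac{1+O(1/v)}{\sqrt{2\pi v}}=\frac{2+O(1/t)}{\sqrt{2\pi m}}.$$
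This proves the pointwise bound.

It follows that the positive part of $\nu_m-2\mu_\beta$ has total mass $O(1/t)$. Also $\nu_m(\mathcal P)=1$ and $2\mu_\beta(\mathcal P)=1\pm\beta^n$. The negative part on $\mathcal P$ therefore has mass at most $O(1/t)+\beta^n=O(1/t)$. ∎
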